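# A memory threshold for inertial shrinking projection algorithms in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how many half-spaces a deterministic, coordinate-free shrinking projection algorithm must store when its operators are not assumed to satisfy the demiclosedness principle. Coordinate-free means that vectors are handled only through inner products and linear combinations.

Any number of half-spaces tending to infinity is enough. With such a memory, an inertial forward–backward algorithm converges strongly to the nearest common solution, if one exists, of a monotone inclusion, a split equilibrium problem and a fixed point problem for finitely many continuous demicontractive operators. These operators may be used in any order in which each recurs.

Our main result is that no fixed number is enough in infinite dimensions. For every deterministic, coordinate-free version of the algorithm with finite memory and every $L>1$, there is an $L$-Lipschitz cutter with a unique fixed point for which the iterates stay away from that point and do not converge even weakly. For $L=1$, one stored half-space is known to suffice.

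We also show that, in dimension at least $m+4$, no deterministic, coordinate-free method with $m$ stored vectors converges on every consistent sequence of linear equations to a point satisfying the recurring ones.

**MSC:** 47H09; 47H10; 47J25; 65K05; 90C25

**Keywords:** Shrinking projection algorithm; Limited memory; Forward–backward splitting algorithm; Demicontractive operator; Demiclosedness principle; Hilbert spaces

## 1 Introduction

Many iterative methods for monotone inclusions, equilibrium problems and fixed point problems produce, at each step, a half-space containing all solutions. In infinite dimensions, projecting the current iterate onto such half-spaces may give only weak convergence [11]. A standard remedy is to project the starting point onto an intersection of half-spaces instead. One must then decide how many of them to keep.

There are two classical choices. The method of Haugazeau [9], developed in [4, 17, 19], keeps one aggregated half-space. The shrinking projection method of Takahashi, Takeuchi and Kubota [21] keeps all of them, so its $k$th step is a quadratic program with $k$ constraints. Rules for discarding and aggregating constraints lie between these extremes. They are well developed for outer approximation and bundle methods; see [6, 7, 14].

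The two choices have different convergence theories. Haugazeau's method is analyzed through weak cluster points and relies on the demiclosedness principle. This principle holds for nonexpansive operators, but it can fail for continuous demicontractive operators, a class introduced in [10]. Bauschke, Chen and Wang [3] proved that, when all half-spaces are kept, closedness of the fixed point relation in the norm topology is sufficient. It is therefore natural to ask whether a well-chosen rule with bounded memory has the same scope.

Arfat, Kumam, Khan, Ngiamsunthorn and Kaewkhao [2] combined shrinking projections with inertia [1] and forward–backward splitting. Their algorithm seeks a common solution of a monotone inclusion, a split equilibrium problem (SEP) and a demicontractive fixed point problem. It stores every half-space, and its analysis uses both the demiclosedness principle and summability of the inertial terms.

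Starting from that algorithm, we answer the memory question for deterministic, coordinate-free methods, as specified in Definition 4.1.

1. An arbitrarily slowly growing memory gives strong convergence for the problem of [2] with continuous demicontractive operators. Neither demiclosedness nor summability is needed (Theorems 3.1 and 3.2). This part is elementary and refines the Cauchy argument of [3, 21].
2. In infinite dimensions, every finite-memory version of the algorithm fails for some $L$-Lipschitz cutter, for each $L>1$ (Theorem 4.2). The inertia and the aggregation rule may be chosen adaptively.
3. For consistent sequences of linear equations, a similar obstruction holds for methods of any form with $m$ stored vectors, already in dimension $m+4$ (Theorem 4.3).

To our knowledge, the last two results are new. Counterexamples such as [11, 15] concern a fixed projection scheme. The memory lower bound of Marsden, Sharan, Sidford and Valiant [16] counts bits and limits the speed of convex optimization. Here we count vectors, allow unlimited scalar memory, and rule out convergence itself.

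Feeding a method with orthogonal directions goes back to Nemirovsky and Yudin [18], and shifts with Lipschitz constant close to one go back to Kakutani [12]. Our main new tool is Lemma 4.5, which shows that a memory of bounded dimension cannot prevent drift at every scale.

Section 2 collects the preliminaries. Section 3 presents the algorithm and its convergence. Section 4 proves the lower bounds, and Section 5 gives applications to split feasibility problems and variational inequalities.

## 2 Preliminaries

Throughout, $\mathcal H,\mathcal H_1,\mathcal H_2$ are real Hilbert spaces, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. We write
$$H(x,y)=\{z:\langle x-y,z-y\rangle\le0\}.$$
Then $P_{H(x,y)}x=y$ and $C\subset H(x,P_Cx)$. Moreover,
$$\|z-y\|^2\le\|z-x\|^2-\|y-x\|^2\quad\text{for all }z\in H(x,y).\tag{1}$$

**Definition 2.1** An operator $T:\mathcal H\to\mathcal H$ with $Fix(T)\ne\emptyset$ is called:

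1. a *cutter* if $Fix(T)\subset H(x,Tx)$ for all $x$;
2. *$\kappa$-demicontractive*, where $\kappa\in[0,1)$, if $\|Tx-p\|^2\le\|x-p\|^2+\kappa\|x-Tx\|^2$ for all $x$ and all $p\in Fix(T)$;
3. *quasi-nonexpansive* if it is $0$-demicontractive;
4. *fixed-point closed* if $x_k\to x$ and $x_k-Tx_k\to0$ imply $x\in Fix(T)$.

The demiclosedness principle is property 4 with weak convergence of $(x_k)$. Every continuous operator is fixed-point closed. An operator $T$ is a cutter exactly when $2T-Id$ is quasi-nonexpansive. The fixed point set of a demicontractive operator is closed and convex.

**Assumption 2.2** The set $C$ is nonempty, closed and convex, and $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

- (A1) $F(x,x)=0$;
- (A2) $F(x,y)+F(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;
- (A4) $F(x,\cdot)$ is convex and lower semicontinuous.

We put $EP(F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\}$.

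**Lemma 2.3** ([8]) *Under Assumption 2.2, for each $r>0$ and $x\in\mathcal H$ there is a unique $z=T_r^Fx\in C$ with*
$$F(z,y)+\tfrac1r\langle y-z,z-x\rangle\ge0\quad\text{for all }y\in C.$$
*The operator $T_r^F$ is firmly nonexpansive, and $Fix(T_r^F)=EP(F)$.*

**Lemma 2.4** ([5]) *Let $\mathcal A$ be maximal monotone and let $\mathcal B$ be $\gamma$-cocoercive. Put $J_r=(Id+r\mathcal A)^{-1}(Id-r\mathcal B)$. Then $Fix(J_r)=\operatorname{zer}(\mathcal A+\mathcal B)$, and $J_r$ is nonexpansive for $0<r\le2\gamma$.*

**Lemma 2.5** *The residuals $\|x-T_r^Fx\|$ and $\|x-J_rx\|$ are nondecreasing in $r$.*

*Proof* Let $a$ and $a'$ be the residual vectors for parameters $s\le r$. In both cases, monotonicity gives $\langle a/s-a'/r,a'-a\rangle\ge0$. By the Cauchy–Schwarz inequality,
$$(\|a\|-\|a'\|)(\|a\|/s-\|a'\|/r)\le0.$$
Both factors would be positive if $\|a\|>\|a'\|$. □

**Lemma 2.6** (Kirszbraun–Valentine [13, 22]) *A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.*

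## 3 Algorithm and convergence analysis

We first separate the management of the half-spaces from the way they are produced. A *cut* is a closed half-space, a hyperplane or the whole space.

---

**Algorithm 1** An inertial shrinking projection algorithm with compression

**Initialization:** Choose $x_0=x_1\in\mathcal H$ and set $C_1=\mathcal H$.

**Step 1.** Choose $\Theta_k\in[0,1]$, compute $b_k=x_k+\Theta_k(x_k-x_{k-1})$, and obtain a cut $H_k$.

**Step 2.** Compute $x_{k+1}=P_{C_k\cap H_k}x_1$.

**Step 3.** Store a finite intersection $C_{k+1}$ of closed half-spaces such that
$$C_k\cap H_k\subset C_{k+1}\quad\text{and}\quad P_{C_{k+1}}x_1=x_{k+1}.$$

---

The choice $C_{k+1}=C_k\cap H_k$ gives the shrinking projection method. The choice $C_{k+1}=H(x_1,x_{k+1})$ gives Haugazeau's method. For an infinite set $\mathcal N$ of positive integers, we define the *checkpoint rule* by
$$C_k=H(x_1,x_k)\cap\bigcap_{n\in\mathcal N,\ n\le k}H(x_1,x_n).\tag{2}$$
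It stores at most $1+|\mathcal N\cap[1,k]|$ half-spaces at step $k$, and this number can be made to grow as slowly as desired.

**Theorem 3.1** *Suppose that every cut contains a fixed nonempty set $\Gamma$. Then Algorithm 1 with the rule (2) is well defined, and $(x_k)$ converges strongly to a point $\bar x$. Moreover,*
$$\|\bar x-x_1\|\le\operatorname{dist}(x_1,\Gamma),\qquad\sum_{k\ge1}\|x_{k+1}-x_k\|^2\le\operatorname{dist}(x_1,\Gamma)^2.$$

*Proof* If $\Gamma\subset C_k$, then $x_{k+1}$ exists and $C_k\cap H_k\subset H(x_1,x_{k+1})$. Hence
$$\Gamma\subset C_k\cap H_k\subset C_{k+1}\subset H(x_1,x_{k+1}).$$
This verifies Step 3. By induction, the algorithm is well defined and $\rho_k:=\|x_k-x_1\|\le\operatorname{dist}(x_1,\Gamma)$.

If $n=k$, or if $n\in\mathcal N$ and $n\le k$, then (1) gives
$$\|x_{k+1}-x_n\|^2\le\rho_{k+1}^2-\rho_n^2.$$
The case $n=k$ shows that $\rho_k$ increases to a limit $\rho$ and gives the bound on the sum. For $n\in\mathcal N$, all later iterates lie within $(\rho^2-\rho_n^2)^{1/2}$ of $x_n$. Since $\mathcal N$ is infinite, $(x_k)$ is a Cauchy sequence. □

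We now consider the problem of [2] under the following hypotheses:

- (H1) $F_1$ and $F_2$ satisfy Assumption 2.2 on $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, respectively;
- (H2) $\hbar:\mathcal H_1\to\mathcal H_2$ is bounded and linear;
- (H3) $\mathcal A$ is maximal monotone and $\mathcal B$ is $\gamma$-cocoercive on $\mathcal H_1$;
- (H4) $S_1,\dots,S_N:\mathcal H_1\to\mathcal H_1$ are $\kappa$-demicontractive and fixed-point closed;
- (H5) $\Gamma:=\operatorname{zer}(\mathcal A+\mathcal B)\cap EP(F_1)\cap\hbar^{-1}(EP(F_2))\cap\bigcap_{i=1}^NFix(S_i)\ne\emptyset$.

---

**Algorithm 2** An inertial forward–backward algorithm with checkpoints

Run Algorithm 1 in $\mathcal H_1$ with the rule (2) and the following cuts:
$$\begin{cases}
r_k=(Id-T^{F_2}_{u_k})\hbar b_k,\qquad g_k=b_k-\mu\hbar^*r_k;\\
\ell_k=T^{F_1}_{u_k}g_k;\\
v_k=(1-\beta_k)\ell_k+\beta_kS_{i_k}\ell_k;\\
y_k=\lambda_kv_k+(1-\lambda_k)J_{s_k}v_k;\\
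H_k=\{z:\|y_k-z\|\le\|b_k-z\|\}.
\end{cases}$$

---

**Theorem 3.2** *Assume (H1)–(H5). Then Algorithm 2 converges strongly to $P_\Gamma x_1$, provided that the following conditions hold for some $a>0$:*

- (C1) *$\mu>0$ and $\mu\|\hbar\|^2<2$;*
- (C2) *$a\le\beta_k\le1-\kappa$ and $a\le\lambda_k\le1-a$;*
- (C3) *$u_k\ge a$ and $a\le s_k\le2\gamma$;*
- (C4) *each index $1,\dots,N$ occurs infinitely often in $(i_k)$.*

*Proof* **Step 1.** Show that $\Gamma\subset H_k$.

Let $p\in\Gamma$. The operator $Id-T^{F_2}_{u_k}$ is firmly nonexpansive and vanishes at $\hbar p$, so $\langle r_k,\hbar(b_k-p)\rangle\ge\|r_k\|^2$. Together with Lemmas 2.3 and 2.4 and demicontractivity, this gives
$$\begin{aligned}
\|g_k-p\|^2&\le\|b_k-p\|^2-\mu(2-\mu\|\hbar\|^2)\|r_k\|^2,\\
\|\ell_k-p\|^2&\le\|g_k-p\|^2-\|\ell_k-g_k\|^2,\\
\|v_k-p\|^2&\le\|\ell_k-p\|^2-\beta_k(1-\kappa-\beta_k)\|\ell_k-S_{i_k}\ell_k\|^2,\\
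\|y_k-p\|^2&\le\|v_k-p\|^2-\lambda_k(1-\lambda_k)\|v_k-J_{s_k}v_k\|^2.
\end{aligned}\tag{3}$$
Thus $p\in H_k$, and Theorem 3.1 gives $x_k\to\bar x$.

**Step 2.** Show that $\bar x=P_\Gamma x_1$.

We have $b_k\to\bar x$. Since $x_{k+1}\in H_k$, also $y_k\to\bar x$. Adding the estimates (3) yields
$$r_k\to0,\qquad\ell_k-g_k\to0,\qquad v_k-J_{s_k}v_k\to0.$$
Hence $g_k$, $\ell_k$ and $v_k$ tend to $\bar x$, and (C2) gives $\ell_k-S_{i_k}\ell_k\to0$. By (H4) and (C4), every $S_i$ fixes $\bar x$.

By Lemma 2.5, the resolvent residuals still tend to zero when $u_k$ and $s_k$ are replaced by $a$. Continuity gives
$$T_a^{F_1}\bar x=\bar x,\qquad T_a^{F_2}\hbar\bar x=\hbar\bar x,\qquad J_a\bar x=\bar x.$$
So $\bar x$ belongs to the closed convex set $\Gamma$. Since $\|\bar x-x_1\|\le\operatorname{dist}(x_1,\Gamma)$, it equals $P_\Gamma x_1$. □

## 4 Lower bounds and counterexamples

### 4.1 The model and the results

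In this section the starting point is the origin.

**Definition 4.1** A *coordinate-free method with $m$ registers* stores $m$ vectors, initially zero. One of them is the current iterate. At each step, the method:

1. receives a vector $a_k$ and possibly a real number;
2. appends this number, and the Gram matrix of the registers and $a_k$, to its *record*;
3. replaces each register by a linear combination of the registers and $a_k$.

The coefficients, and all other scalars used, are arbitrary deterministic functions of the whole record so far.

No continuity or computability is required, and the record is never erased. The definition covers adaptive relaxation, inertia of finite depth, anchoring and limited-memory Anderson acceleration. It also covers projections onto polyhedra with boundedly many faces. Some restriction on the use of coordinates is necessary, since otherwise vectors could be copied into the scalar record.

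Algorithm 1 is applied to a cutter $T$ by taking $H_k=H(b_k,Tb_k)$. A *finite-memory version* of it is a method as in Definition 4.1 with these properties:

- its input at step $k$ is $a_k=Tb_k-b_k$;
- its registers include $x_k$, $x_{k-1}$ and the normals of the half-spaces defining $C_k$;
- it follows Steps 1–3 for any inputs, as long as the cuts have a common point.

**Theorem 4.2** *Let $\mathcal H$ be infinite-dimensional and let $L>1$. For every finite-memory version of Algorithm 1, there are a unit vector $p$ and an $L$-Lipschitz cutter $T:\mathcal H\to\mathcal H$ with $Fix(T)=\{p\}$ such that:*

1. *$\|x_k\|\le1/2$ for all $k$;*
2. *$(x_k)$ has no strongly convergent subsequence;*
3. *$(x_k)$ does not converge weakly.*

The range of $L$ is sharp. For a nonexpansive cutter, Haugazeau's method converges strongly to the nearest fixed point [4].

The next result is not restricted to Algorithm 1. The method now receives one linear equation $\langle a_k,z\rangle=\eta_k$ per step, in the form of the pair $(a_k,\eta_k)$ with $\|a_k\|=1$.

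**Theorem 4.3** *Let $\dim\mathcal H\ge m+4$. No coordinate-free method with $m$ registers has the following property:*

> (R) *For every sequence of linear equations with a common solution, the iterates converge weakly, and their limit satisfies each equation that occurs infinitely often.*

By Theorem 3.1, the checkpoint rule has property (R), with strong convergence. In dimension $D$, property (R) requires at least $D-3$ registers. Conversely, $D+1$ registers suffice: one stores a basis of the span of the normals received and the current solution of least norm.

**Corollary 4.4** *Let $\mathcal H$ be infinite-dimensional, let $L>1$, and let $(m_k)$ be a nondecreasing sequence of positive integers. Consider the deterministic, coordinate-free versions of Algorithm 1 whose only stored vectors at step $k$ are $x_k$, $x_{k-1}$ and at most $m_k$ normals. One of them converges to a fixed point for every $L$-Lipschitz cutter if and only if $m_k\to\infty$. This holds for both weak and strong convergence.*

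### 4.2 Auxiliary results

Let $(e_k)$ be the standard basis of $\ell^2$ and let $c_{00}$ be its linear span. Fix $q>1$ and $\alpha>0$.

A *position* is a finite, possibly empty, sequence $\sigma=(\delta_1,\dots,\delta_n)$ of positive numbers with
$$\delta_{k+1}\le q\delta_k\quad(k<n),\qquad\|\sigma\|^2=\sum_{k\le n}\delta_k^2<\alpha^2.$$
Its length is $|\sigma|=n$. If a position $\tau$ extends $\sigma$, the *cost* of the extension is $\|\tau\|^2-\|\sigma\|^2$. A vector $c\in c_{00}$ *lies between* $\sigma$ and $\tau$ if it is supported in $(|\sigma|,|\tau|]$.

A *window rule of width $d$* assigns to each position $(\delta_1,\dots,\delta_k)$ a subspace $V_k\subset c_{00}$ such that
$$V_0=\{0\},\qquad e_k\in V_k\subset V_{k-1}+\mathbb Re_k,\qquad\dim V_k\le d.\tag{4}$$
Here $V_{k-1}$ is the subspace assigned to $(\delta_1,\dots,\delta_{k-1})$. In particular, $V_k\subset\operatorname{span}(e_1,\dots,e_k)$. The orthogonal projections $P_k$ onto $V_k$ satisfy
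$$P_kc=0\ \text{ if }\operatorname{supp}c\subset(k,\infty),\qquad\|P_kc\|\le\|P_{k-1}c\|\ \text{ if }c_k=0.\tag{5}$$

Put $\|c\|_*=\sup_k\|P_kc\|$. If $c$ is supported in $[1,|\sigma|]$, then by (5) this number does not depend on how $\sigma$ is extended. Since $e_k\in V_k$, it is positive for $c\ne0$.

In the applications, $V_k$ contains the vectors available to the method at step $k$. A vector $c$ prescribes the components of the inputs along a hidden direction. The bound $\|c\|_*\le1$ makes these components compatible with the record, and $\langle\delta,c\rangle$ is the resulting drift.

**Lemma 4.5** *For every window rule of finite width, there exist an infinite sequence $\delta=(\delta_k)$ whose initial segments are positions, a number $\varepsilon>0$, and vectors $c^1,c^2,\ldots\in c_{00}$ such that*
$$\max\operatorname{supp}c^i<\min\operatorname{supp}c^{i+1},\qquad\|c^i\|_*\le1,\qquad\langle\delta,c^i\rangle=\varepsilon\quad\text{for all }i.$$

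*Proof* Suppose that the conclusion fails.

**Step 1.** Show that, for every position $\sigma$ and all $\varepsilon,\beta>0$, there are an extension $\sigma'$ of cost less than $\beta$ and a number $\beta'>0$ such that
$$|\langle\tau,c\rangle|\le\varepsilon\|c\|_*\tag{6}$$
whenever $\tau$ extends $\sigma'$ at cost less than $\beta'$ and $c$ lies between $\sigma'$ and $\tau$.

Assume that this is false for some $\sigma,\varepsilon,\beta$, and put $\sigma_0=\sigma$. We choose successively an extension $\sigma_i$ of $\sigma_{i-1}$ of cost less than $2^{-i}\beta$, and a vector $c^i$ between them with $|\langle\sigma_i,c^i\rangle|>\varepsilon\|c^i\|_*$. Each $\sigma_i$ extends $\sigma$ at cost less than $\beta$, so the construction never stops. After rescaling the $c^i$, we obtain the conclusion of the lemma, a contradiction.

**Step 2.** Formulate the induction.

Put $K_0=0$ and $K_{j+1}=3K_j+2$. We prove the following statement for every $j\ge0$.

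> $(\mathrm I_j)$ For every position $\sigma$ and every $\beta>0$, there are an extension $\tau$ of cost less than $\beta$ and a $j$-dimensional subspace $W\subset V_{|\tau|}$ with this property: each $y\in W$ equals $P_{|\tau|}c$ for some $c$ between $\sigma$ and $\tau$ with $\|c\|_*\le K_j\|y\|$.

The statement $(\mathrm I_0)$ holds with $\tau=\sigma$. The statement $(\mathrm I_{d+1})$ contradicts (4), so the induction will finish the proof.

If $(\mathrm I_j)$ holds, then for any $\varepsilon>0$ we may also require
$$|\langle\tau,c\rangle|\le\varepsilon\|y\|.\tag{7}$$
To see this, apply Step 1 with $\varepsilon/(K_j+1)$ and $\beta/2$. Then apply $(\mathrm I_j)$ at $\sigma'$ with cost less than $\min\{\beta/2,\beta'\}$.

**Step 3.** Show that $(\mathrm I_j)$ implies $(\mathrm I_{j+1})$.

Let $\sigma$ and $\beta$ be given. We may assume that $\beta\le\alpha^2-\|\sigma\|^2$. Step 1 gives an extension $\sigma_0$ of cost less than $\beta/2$ and a number $\beta'\le\beta/2$ for which (6) holds with $\sigma'=\sigma_0$ and $\varepsilon=1$. Put $h=(4K_j+5)/M$, where the integer $M$ is so large that
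$$Mh^2\Bigl(1+\frac1{1-q^{-2}}\Bigr)<\beta'.$$

For $i=1,\dots,M$, we extend $\sigma_{i-1}$ to $\sigma_i$ in two stages.

- Append $hq^{-l},\dots,hq^{-1},h$, with $l$ large enough to respect the growth condition. Let $k_i$ be the index of the final entry $h$. This costs less than $h^2/(1-q^{-2})$.
- Apply $(\mathrm I_j)$ with cost less than $h^2$ and with $\varepsilon=h/4$ in (7). This gives $\sigma_i$ and a $j$-dimensional subspace $W_i$.

The total cost from $\sigma_0$ to $\sigma_M$ is less than $\beta'$.

We next define vectors $c^i$ between $\sigma_0$ and $\sigma_i$, and we write $z_i=P_{|\sigma_i|}c^i$. Start with $c^0=0$. If $\|z_{i-1}\|\le1$, then (5) gives
$$\|P_k(c^{i-1}+e_{k_i})\|\le2\quad\text{for }|\sigma_{i-1}|<k\le|\sigma_i|.$$
Let $y_i$ be the orthogonal projection of $c^{i-1}+e_{k_i}$ onto $W_i$. Since $W_i\subset V_{|\sigma_i|}$, we have $\|y_i\|\le2$. The second stage provides a vector $a^i$ supported in $(k_i,|\sigma_i|]$ with
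$$P_{|\sigma_i|}a^i=y_i,\qquad\|a^i\|_*\le2K_j,\qquad|\langle\sigma_i,a^i\rangle|\le h/2.$$

Set $c^i=c^{i-1}+e_{k_i}-a^i$. By (5), $P_kc^i=P_kc^{i-1}$ for $k\le|\sigma_{i-1}|$. Induction on $i$ therefore gives
$$z_i\perp W_i,\qquad\|c^i\|_*\le2K_j+2,\qquad\langle\sigma_i,c^i\rangle\ge ih/2.\tag{8}$$

If this construction reached $i=M$, then (6) and (8) would give $2K_j+\tfrac52\le2K_j+2$. Hence it stops at some $i<M$ with $\|z_i\|>1$.

Take $\tau=\sigma_i$ and $W=W_i\oplus\mathbb Rz_i$, which has dimension $j+1$. If $y=y'+tz_i$ with $y'\in W_i$, then $\|y'\|\le\|y\|$ and $|t|\le\|y\|$. Let $c'$ represent $y'$ as in $(\mathrm I_j)$. Then $c=c'+tc^i$ lies between $\sigma$ and $\tau$, and
$$P_{|\tau|}c=y,\qquad\|c\|_*\le(3K_j+2)\|y\|.$$
This proves $(\mathrm I_{j+1})$. □

From now on, we write
$$w_k=\sum_{l<k}\delta_le_l.$$

**Lemma 4.6** *Let $\delta$ be given by Lemma 4.5. There are linear maps $\psi:c_{00}\to\mathbb R$ and $\Psi:c_{00}\to\ell^2$, each of norm at most $1/2$ on every $V_k$, such that $(\psi(w_k))$ diverges and $(\Psi w_k)$ has no strongly convergent subsequence.*

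*Proof* By (5), the limit $\nu(c)=\lim_k\|P_kc\|$ exists for every $c\in c_{00}$. By polarization, $\nu$ comes from a positive semidefinite bilinear form. This form has rank at most $d$, because the Gram matrix of any $d+1$ vectors is a limit of singular matrices.

Since $\nu(c^i)\le1$, we may pass to a subsequence with $\nu(c^i-c^l)<2^{-i}$ for all $l>i$. We then thin it out recursively, choosing $c^{i+2}$ after $c^i$ and $c^{i+1}$, so that $g^i:=c^i-c^{i+1}$ satisfies
$$\|P_kg^i\|\le2^{-i}\quad\text{for all }k\ge\min\operatorname{supp}c^{i+2}.$$

We claim that
$$\sum_i\|P_kg^i\|\le4\quad\text{for every }k.\tag{9}$$
Let $l$ be the largest index with $\min\operatorname{supp}c^l\le k$; if there is none, the sum is zero. The terms with $i>l$ vanish. The terms with $i=l$ and $i=l-1$ are at most $1$ and $2$, respectively. The earlier terms sum to at most $1$.

Define
$$\Psi v=\tfrac18\bigl(\langle v,g^i\rangle\bigr)_{i\ge1},\qquad\psi(v)=\tfrac18\sum_{i\text{ odd}}\langle v,g^i\rangle.$$
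Only finitely many terms are nonzero, and (9) gives the norm bounds.

For large $k$, let $l$ now be the largest index with $\min\operatorname{supp}c^l<k$. Then
$$\langle w_k,g^{l-1}\rangle+\langle w_k,g^l\rangle=\langle w_k,c^{l-1}-c^{l+1}\rangle=\varepsilon.$$
Since $l\to\infty$ as $k\to\infty$, no subsequence of $(\Psi w_k)$ converges in $\ell^2$.

Finally, let $k=1+\max\operatorname{supp}c^l$. Then $\langle w_k,g^i\rangle$ equals $\varepsilon$ for $i=l$ and vanishes otherwise. So $\psi(w_k)=\varepsilon/8$ for odd $l$ and $\psi(w_k)=0$ for even $l$. □

The next lemma will allow us to realize this drift without changing the record.

**Lemma 4.7** *Let $(V_k)$ be a finite or infinite sequence satisfying (4). Let $E$ and $E'$ be Hilbert spaces with $\dim E'\ge d$. Let $U:c_{00}\to E$ be linear and of norm at most $1$ on every $V_k$. Then there is a linear map $U':c_{00}\to E'$ such that $(U,U')$ is isometric on every $V_k$.*

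*Proof* The quadratic form $\omega(v)=\|v\|^2-\|Uv\|^2$ is nonnegative on every $V_k$. We define $U'e_k$ recursively so that $\|U'v\|^2=\omega(v)$ on $V_k$.

By (4), $V_k=S\oplus\mathbb Re_k$ with $S\subset V_{k-1}$ and $\dim S<d$. Choose $s\in S$ minimizing the nonnegative quadratic function $\omega(e_k-s)$. Then $e_k-s$ is $\omega$-orthogonal to $S$. Take a unit vector $f\in E'$ orthogonal to $U'S$ and put
$$U'e_k=U's+\omega(e_k-s)^{1/2}f.$$
For $v=s'+te_k$ with $s'\in S$, we obtain
$$\|U'v\|^2=\omega(s'+ts)+t^2\omega(e_k-s)=\omega(v).\qquad\square$$

The last lemma extends a trajectory to an operator on the whole space.

**Lemma 4.8** *For every $L>1$ there is $\theta\in(0,1/4)$ with the following property. Let $\|p\|=1$, and let $(b_k)$ and $(y_k)$ be sequences in $\mathcal H$ such that $Z=\{b_k:k\ge1\}$ is closed and, for all $j,k$:*

- (a) *$\|b_k\|\le\theta$, $\|y_k\|\le\theta$ and $y_k\ne b_k$;*
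- (b) *$\langle y_k-b_k,p-y_k\rangle=0$;*
- (c) *$\|y_k-y_j\|\le(1+\theta)\|b_k-b_j\|$;*
- (d) *$|\langle b_k-b_j,p\rangle|\le\theta\|b_k-b_j\|$.*

*Then there is an $L$-Lipschitz cutter $T:\mathcal H\to\mathcal H$ with $Fix(T)=\{p\}$ and $Tb_k=y_k$ for all $k$.*

*Proof* All constants in $O(\cdot)$ below are absolute. Put
$$\xi(x)=x-\langle x,p\rangle p,\qquad t(x)=1-\langle x,p\rangle.$$
For $g\perp p$, the projection of $x$ onto the line through $p$ and $g$ is
$$\Pi(x,g)=p+\lambda(g-p),\qquad\lambda=\frac{t(x)+\langle\xi(x),g\rangle}{1+\|g\|^2}.$$

**Step 1.** Interpolate the data.

Put $g_k=\xi(y_k)/t(y_k)$. Then $\|g_k\|\le2\theta$, and (b) gives $y_k=\Pi(b_k,g_k)$. The map $\xi/t$ is $(1+O(\theta))$-Lipschitz on the ball of radius $\theta$. By (d),
$$\|\xi(b_k)-\xi(b_j)\|\ge(1-\theta)\|b_k-b_j\|.$$
Together with (c), this shows that $\xi(b_k)\mapsto g_k$ is well defined and $(1+O(\theta))$-Lipschitz. By Lemma 2.6, followed by a projection onto a ball, it extends to a map $G:p^\perp\to p^\perp$ with the same constant and with values of norm at most $2\theta$.

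With $s=\sqrt\theta$, define
$$\chi(x)=\max\{0,\min\{1,2-\|x\|/s\}\},\qquad g(x)=\chi(x)G(\xi(x)),\qquad T_0x=\Pi(x,g(x)).$$
Then $T_0b_k=y_k$.

**Step 2.** Show that $T_0$ is $(1+O(s))$-Lipschitz.

For $\|x\|\ge2s$ we have $T_0x=\langle x,p\rangle p$. On the ball $\|x\|\le2s$,
$$\|g(x)-g(x')\|\le(1+O(\theta))\|\xi(x)-\xi(x')\|+2s\|x-x'\|.$$
By orthogonality, $(1-t)p+g$ is $(1+O(s))$-Lipschitz on this ball.

On the same ball, $\xi$, $g$ and $t-1$ are $O(s)$ in size and $O(1)$-Lipschitz. Hence
$$\lambda-t=\frac{\langle\xi,g\rangle-t\|g\|^2}{1+\|g\|^2}$$
is $O(s)$ in size and $O(s)$-Lipschitz. It follows that the bracket in
$$T_0=(1-t)p+g+\bigl[(\lambda-1)g-(\lambda-t)p\bigr]$$
is $O(s)$-Lipschitz on the ball. Splitting a segment where it meets the sphere $\|x\|=2s$ gives the global bound.

**Step 3.** Remove the other fixed points.

Put
$$\vartheta(x)=\theta\min\{1,\operatorname{dist}(x,Z)\},\qquad Tx=p+(1-\vartheta(x))(T_0x-p).$$
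The function $\vartheta$ is $\theta$-Lipschitz and is constant for $\|x\|\ge2$. For $\|x\|\le2$ we have $\|T_0x-p\|\le\|x-p\|\le3$. Thus $T$ is $(1+O(s))$-Lipschitz, and hence $L$-Lipschitz when $\theta$ is small enough.

Clearly $Tp=p$ and $Tb_k=y_k\ne b_k$. At every other point, $\vartheta(x)>0$ because $Z$ is closed, so $\|Tx-p\|<\|x-p\|$. Therefore $Fix(T)=\{p\}$.

Both $T_0x$ and $p$ lie in the closed ball with diameter $[x,p]$, and so does $Tx$. This means that $\langle x-Tx,p-Tx\rangle\le0$, so $T$ is a cutter. □

### 4.3 Proofs of the main results

Both proofs use the following consequence of Definition 4.1. Suppose that a linear map $\Phi$ is isometric, at each step of a run, on the span of the registers and the input. Replace each input vector by its image under $\Phi$, and keep the input numbers. By induction, the record is unchanged, and the new registers are the images of the old ones. We call this *transferring the run by $\Phi$*.

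*Proof of Theorem 4.2* Let $\theta$ be given by Lemma 4.8. Put
$$\zeta=\theta/6,\qquad q=1+\zeta,\qquad\alpha=\zeta/2.$$

**Step 1.** Construct a window rule.

Given a position, run the method in $\ell^2$ with the inputs $\delta_ke_k$. Let $V_k$ be spanned by $e_k$ and the registers held just before the $k$th input. This is a window rule of finite width.

These registers are orthogonal to $e_k$, so the $k$th cut is $\{z:\langle e_k,z\rangle\ge\delta_k\}$. Its normal is orthogonal to all the normals of $C_k$. Step 2 of Algorithm 1 therefore adds $\delta_ke_k$ to the iterate, whatever compression rule is used.

Thus the iterates of this run are the $w_k$. Its inertial points are $\hat b_1=0$ and
$$\hat b_k=w_k+\Theta_k\delta_{k-1}e_{k-1}\qquad(k\ge2).$$
Put $\hat y_k=\hat b_k+\delta_ke_k$. All of $w_k,\hat b_k,\hat y_k$ belong to $V_k$.

**Step 2.** Embed the run in $\mathcal H$.

Take $\delta,\psi,\Psi$ from Lemmas 4.5 and 4.6, and put
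$$Uv=\bigl(\langle v,\delta\rangle/\zeta,\ \psi(v),\ \Psi v\bigr).$$
Each of the three components has norm at most $1/2$ on every $V_k$. Lemma 4.7 gives a map $\Phi'=(U,U')$ that is isometric on every $V_k$. The map
$$\Phi v=\bigl(\sqrt{1-\zeta^2}\,v,\ \zeta\Phi'v\bigr)$$
has the same property. Its target can be taken separable, and we identify it with a subspace of $\mathcal H$. Let $p$ be the unit vector corresponding to the first coordinate of $U$. Then
$$\langle\Phi v,p\rangle=\langle v,\delta\rangle\quad\text{for all }v\in c_{00}.\tag{10}$$

Set $x_k=\Phi w_k$, $b_k=\Phi\hat b_k$ and $y_k=\Phi\hat y_k$. Then $\|x_k\|=\|w_k\|\le\alpha$. By Lemma 4.6, $(x_k)$ does not converge weakly and has no strongly convergent subsequence. Since $\|b_k-x_k\|\le\delta_{k-1}\to0$, the sequence $(b_k)$ has no strongly convergent subsequence either. So the set of the $b_k$ is closed.

**Step 3.** Verify the conditions of Lemma 4.8.

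The $l$th coordinates of $\hat b_k$ and $\hat y_k$ lie in $[0,2\delta_l]$. Hence $\|b_k\|,\|y_k\|\le2\alpha\le\theta$. Also $\|y_k-b_k\|=\delta_k>0$, so (a) holds. Condition (b) follows from (10):
$$\langle y_k-b_k,p-y_k\rangle=\delta_k^2-\langle\delta_ke_k,\hat y_k\rangle=0.$$

Let $j<k$ and $D=\|\hat b_k-\hat b_j\|$. The first component of $\Phi$ shows that $D\le2\|b_k-b_j\|$. By (10), $|\langle b_k-b_j,p\rangle|\le\alpha D$, which gives (d).

For $j\le l<k$, the $l$th coordinate of $\hat b_k-\hat b_j$ is at least $\delta_l$, and its $k$th coordinate is zero. Therefore $\sum_{j\le l<k}\delta_l^2\le D^2$. In particular, $\delta_j\le D$ and $\delta_k\le qD$. Moreover,
$$\|\hat y_k-\hat y_j\|^2\le D^2+\delta_k^2-\delta_j^2\le D^2+(q^2-1)\sum_{j\le l<k}\delta_l^2\le q^2D^2.$$
Since every $\Phi'e_l$ is a unit vector,
$$\|\Phi'(\hat y_k-\hat y_j)\|\le\|\Phi'(\hat b_k-\hat b_j)\|+(1+q)D.$$
Combining the two components of $\Phi$, we obtain
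$$\|y_k-y_j\|\le q\|b_k-b_j\|+\zeta(1+q)D\le(1+6\zeta)\|b_k-b_j\|.$$
This is (c).

**Step 4.** Identify the actual iterates.

Lemma 4.8 gives an $L$-Lipschitz cutter $T$ with $Fix(T)=\{p\}$ and $Tb_k-b_k=\Phi(\delta_ke_k)$. By induction, the run of the method on $T$ is the run of Step 1 transferred by $\Phi$. Its iterates are therefore the $x_k$ of Step 2. □

*Proof of Theorem 4.3* Suppose that a method with $m$ registers has property (R). Take $q=2$ and $\alpha=1/2$.

**Step 1.** Construct a window rule of width $m+2$.

To each position $(\delta_1,\dots,\delta_k)$ we attach a run in $\ell^2$ consisting of $k$ rounds. Suppose that the first $k-1$ rounds are defined. Let $V_k$ be spanned by the current registers, $w_k$ and $e_k$. In round $k$, we present cyclically the equations
$$\langle a,z\rangle=\langle a,w_{k+1}\rangle,$$
where $a$ runs through an orthonormal basis of $V_k$. The registers stay in $V_k$, and $w_{k+1}\in V_k$. Hence (4) holds with $d=m+2$.

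We claim that the iterates would converge to $w_{k+1}$ if this round went on forever. Apply Lemma 4.7 to $V_1,\dots,V_k$ and $Uv=\langle v,w_{k+1}\rangle$. This gives a map $\Phi$ into $\mathcal H$, isometric on these subspaces, and a unit vector $p$ with $\langle\Phi v,p\rangle=\langle v,w_{k+1}\rangle$.

If $a\in V_l$ and $l\le k$, then $\langle a,w_{k+1}\rangle=\langle a,w_{l+1}\rangle$. So $p$ solves all equations of the transferred run. By (R), its iterates converge weakly to a solution of the equations of round $k$. They eventually lie in the finite-dimensional space $\Phi V_k$, where the only such solution is $\Phi w_{k+1}$. This proves the claim.

We end round $k$ after the first of its steps at which the iterate is within $1/k$ of $w_{k+1}$. This completes the definition of the rule.

**Step 2.** Construct a divergent run.

Take $\delta$ and $\psi$ from Lemmas 4.5 and 4.6. Apply Lemma 4.7 to $Uv=(\langle v,\delta\rangle,\psi(v))$. We obtain a map $\Phi$ into $\mathbb R^2\oplus\mathbb R^{m+2}\subset\mathcal H$ that is isometric on every $V_k$.

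Transfer the infinite run by $\Phi$. For $a\in V_k$ we have $\langle a,\delta\rangle=\langle a,w_{k+1}\rangle$, so the first coordinate vector solves every transferred equation. At the end of round $k$, the second coordinate of the iterate is within $1/k$ of $\psi(w_{k+1})$. This sequence diverges, which contradicts (R). □

*Proof of Corollary 4.4* If $(m_k)$ is bounded, apply Theorem 4.2. Otherwise, choose an infinite set $\mathcal N$ with $1+|\mathcal N\cap[1,k]|\le m_k$ for all $k$, and take $\Theta_k=0$. The rule (2) is coordinate-free, and Theorem 3.1 gives $x_k\to\bar x$. Since
$$\|Tx_k-x_k\|=\operatorname{dist}(x_k,H_k)\le\|x_{k+1}-x_k\|\to0,$$
continuity gives $T\bar x=\bar x$. □

*Remark 4.9* The counterexample lies within the scope of Theorem 3.2. Take $C=\mathcal H_1$, $Q=\mathcal H_2$, $F_1=F_2=0$ and $\mathcal A=\mathcal B=0$. Take also $N=1$, $S_1=2T-Id$, $\kappa=0$ and $\beta_k=1$. The cut in Algorithm 2 is then $H(b_k,Tb_k)$. Hence Theorem 3.2 becomes false if (2) is replaced by any deterministic, coordinate-free rule with finite memory, even for one Lipschitz quasi-nonexpansive operator.

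## 5 Applications

We give two further uses of the checkpoint rule. In each, Theorem 3.1 replaces an assumption normally needed to identify weak cluster points.

### 5.1 Split feasibility problems

Let $f_1:\mathcal H_1\to\mathbb R$ and $f_2:\mathcal H_2\to\mathbb R$ be continuous and convex, and let $\hbar$ satisfy (H2). Put $f=\max\{f_1,f_2\circ\hbar\}$. The subdifferentials need not be bounded on bounded sets.

**Corollary 5.1** *Suppose that $\Gamma=\{x:f(x)\le0\}$ is nonempty. Use the cuts*
$$H_k=\{z:f(b_k)+\langle d_k,z-b_k\rangle\le0\},\qquad d_k\in\partial f(b_k).$$
*Then Algorithm 1 with the rule (2) converges strongly to $P_\Gamma x_1$.*

*Proof* The cuts contain $\Gamma$, so $x_k$ and $b_k$ converge to a point $\bar x$ with $\|\bar x-x_1\|\le\operatorname{dist}(x_1,\Gamma)$. Since $\partial f$ is bounded near $\bar x$,
$$f(b_k)\le\|d_k\|\,\|x_{k+1}-b_k\|\to0.$$
Thus $\bar x\in\Gamma$, and hence $\bar x=P_\Gamma x_1$. □

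### 5.2 Variational inequality problems

Let $C\subset\mathcal H$ be nonempty, closed and convex, and let $\mathcal B:\mathcal H\to\mathcal H$ be $L$-Lipschitz. Suppose that the Minty set
$$\Gamma=\{p\in C:\langle\mathcal By,y-p\rangle\ge0\text{ for all }y\in C\}$$
is nonempty. Neither monotonicity nor weak continuity is assumed. Following Solodov and Tseng [20], fix $\mu\in(0,1/L)$ and put
$$y_k=P_C(b_k-\mu\mathcal Bb_k),\qquad d_k=b_k-y_k-\mu(\mathcal Bb_k-\mathcal By_k).$$

**Corollary 5.2** *With the cuts $H_k=\{z:\langle d_k,z-y_k\rangle\le0\}$, Algorithm 1 with the rule (2) converges strongly to a point $\bar x\in C$ such that $\langle\mathcal B\bar x,y-\bar x\rangle\ge0$ for all $y\in C$.*

*Proof* The vector $d_k-\mu\mathcal By_k$ is normal to $C$ at $y_k$, so $\Gamma\subset H_k$. Hence $x_k$ and $b_k$ converge to a point $\bar x$. Since $x_{k+1}\in H_k$,
$$(1-\mu L)\|b_k-y_k\|^2\le\langle d_k,b_k-x_{k+1}\rangle\le(1+\mu L)\|b_k-y_k\|\,\|b_k-x_{k+1}\|.$$
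Thus $b_k-y_k\to0$, and continuity gives $\bar x=P_C(\bar x-\mu\mathcal B\bar x)$. □

## 6 Conclusions

We have found the memory threshold for deterministic, coordinate-free inertial shrinking projection algorithms in infinite-dimensional Hilbert spaces. For $L$-Lipschitz cutters with $L>1$, convergence can be guaranteed exactly when the number of stored half-spaces is allowed to grow without bound. The rate of growth does not matter. In particular, the algorithm of [2] can discard almost all of its constraints and dispense with demiclosedness.

Our lower bounds do not cover randomized rules or rules that inspect coordinates. For a single fixed operator, they also do not cover methods outside Algorithm 1, which might restart and recompute discarded vectors.
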